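\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Look-Ahead for Parameter Choice by Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast balancing stops Tikhonov regularization a fixed number of steps after two solutions agree, and it can be misled by frequency gaps. We ask how far a stopping rule has to look ahead to be safe from such gaps. The setting is Gaussian white noise, a Hilbert--Schmidt operator whose singular values are asymptotic to a power, H\"older source sets, and a geometric grid of parameters.

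Among rules that use only the inner products produced by a bounded number of solves per grid point, we determine up to constants the trade-off between the smallest parameter visited and the mean squared error. Minimax adaptation requires a look-ahead of order $\log(1/\delta)$, and a centered balancing rule attains the minimal depth for all smoothness classes at once. On solutions bounded away from zero, fast balancing has the best rate possible with a bounded look-ahead.
\end{abstract}

\section{Introduction}

Let $A:\X\to\mathcal Y$ be an injective compact linear operator between real separable Hilbert spaces, scaled so that $\|A\|\le1$. We denote its singular system by $(\sigma_j,u_j,v_j)_{j\ge1}$ and put $\lambda_j=\sigma_j^2$. The task is to recover $x$ from
\[
 y^\delta=Ax+\xi,\qquad \ip{\xi}{v_j}=\delta\zeta_j,\qquad \zeta_j\sim\mathcal N(0,1)\ \text{iid}.
\]
We use Tikhonov regularization on the grid $\alpha_n=q_0q^n$, $n\ge0$, where $q_0>0$ and $0<q<1$:
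\[
 x_n^\delta=A_n^{-1}y^\delta:=(A^*A+\alpha_n)^{-1}A^*y^\delta,\qquad x_n=A_n^{-1}Ax .
\]

The Lepskij balancing principle \cite{Lep,MP} and its refinements \cite{LW} compare all solutions up to a bound $N$. This bound has to be adequate for the roughest $x$ under consideration, so a smooth $x$ causes many ill-conditioned solves that turn out to be unnecessary. Bauer's fast balancing \cite{Bau} compares $x_n^\delta$ with the next $k$ solutions only and stops at the first agreement; see also \cite{Bau2}, and \cite{HR} for deterministic noise. His oracle inequalities assume that $x$ is very smooth or that its energy is spread evenly over the spectrum, and he warns against large frequency gaps. The discrepancy-type rules of \cite{LM,JM} are analyzed under similar self-similarity conditions.

It is natural to ask whether this restriction is a weakness of the particular rules, or whether it comes with stopping early. How far beyond the optimal parameter must one compute in order to be protected against gaps?

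The closest earlier work concerns spectral cut-off. Blanchard, Hoffmann and Rei{\ss} \cite{BHR} show that a rule which sees only the coefficients computed so far cannot adapt while stopping at its own output, since a signal may be hidden in later coefficients. They also treat rules that know the residual of a finite-dimensional discretization, and they propose stopping first and selecting afterwards. Further upper bounds, and lower bounds for particular residual rules, are found in \cite{BHR2,Sta}. We borrow the hidden signal and the two-step structure from \cite{BHR}. For Tikhonov regularization, however, no coefficient is unseen. Each solution depends on all frequencies, and the inner products between solutions are known exactly. We are not aware of a lower bound for general stopping rules in this situation.

We assume $\lambda_j\sim c_Aj^{-1/s}$ with $0<s<1$, and we consider \emph{path rules}. Such a rule decides when to stop from the inner products generated by a bounded number of solves per grid point, and it returns any linear combination of the vectors so obtained (Definition~\ref{def:path}). Let $X_\nu$ be the H\"older source set of order $\nu\le1$, with optimal parameter $a_\nu=\delta^{2/(2\nu+1+s)}$ and minimax squared error $a_\nu^{2\nu}$. Let $\nu<\mu\le1$, and suppose that on $X_\mu$ a path rule goes no lower than a small parameter $\beta$, with probability at least $1/2$. We show that the best worst-case squared error it can then have on $X_\nu$ is of exact order
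\begin{equation}\label{eq:trade}
 a_\nu^{2\nu}+\bigl(\beta^{2+2\mu}+\delta^2\beta^{1-s/2}\bigr)^{\nu/(1+\nu)} .
\end{equation}
This has two consequences.
\begin{itemize}
\item To be minimax on all $X_\nu$, $\nu_0\le\nu\le1$, it is necessary and sufficient for a path rule to descend, in the worst case over $X_\mu$ with $\mu>\nu_0$, to the order
\[
 a_{\nu_0}^{\gamma(\mu)},\qquad \gamma(\mu)=\max\Bigl\{\frac{1+\nu_0}{1+\mu},\ \frac{2-2s}{2-s}\Bigr\}.
\]
This is polynomially smaller than the optimal parameter $a_\mu$ and polynomially larger than the bound $a_{\nu_0}$ needed by Lepskij's principle. One rule achieves it for all $\mu$, without self-similarity and without logarithmic factors.
\item For $\nu<1$ and fixed $k$, fast balancing has worst-case squared error of exact order $\delta^{8\nu/((1+\nu)(3+s))}$ on the part of $X_\nu$ that is bounded away from zero. No path rule with a bounded look-ahead does better.
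\end{itemize}
The main step is the lower bound. By rational interpolation we show that a hidden high frequency changes all observed inner products in exactly the same way as a small change of the lower frequencies. That change is then masked either by a smooth signal or by the noise, which explains the two terms in the bracket of \eqref{eq:trade}.

Section~\ref{sec:pre} collects the assumptions and some basic estimates, and Section~\ref{sec:rules} defines the rules. The lower bound is proved in Section~\ref{sec:low} and the matching upper bound in Section~\ref{sec:up}. In Section~\ref{sec:fast} we return to fast balancing.

\section{Prerequisites}\label{sec:pre}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
For some $0<s<1$, the sequence $\lambda_jj^{1/s}$ converges to a limit $c_A\in(0,\infty)$.
\end{assumption}

Since $s<1$, the operator is Hilbert--Schmidt, so $A^*y^\delta$ and $x_n^\delta$ belong to $\X$ almost surely. Constants in $\lesssim$ and $\asymp$ may depend on $A$, $q_0$, $q$ and on fixed parameters such as $\nu,\mu,p,k,\tau$. They never depend on $\delta$, $x$, a level $n$ or $N$, or a threshold $H$. We always take $\delta$ sufficiently small in terms of the fixed parameters.

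Summation over dyadic ranges of eigenvalues gives, for $0<\alpha\le q_0$,
\begin{equation}\label{eq:sums}
 \sum_j\frac{\lambda_j}{(\lambda_j+\alpha)^2}\asymp\alpha^{-1-s},\qquad
 \sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha)^4}\lesssim\alpha^{-2-s}.
\end{equation}
We write
\[
 B(n)=\|x-x_n\|,\qquad e(n)=\|A_n^{-1}\xi\|,\qquad \rho(n)^2=\E\,e(n)^2\asymp\delta^2\alpha_n^{-1-s}.
\]
A comparison of coefficients shows that $B(n)$, $\alpha_ne(n+1)$ and $\alpha_n\rho(n+1)$ decrease in $n$, while $e(n)$ and $\rho(n)$ increase. It also shows that for $n<m$
\begin{equation}\label{eq:diff}
 \|x_m-x_n\|\le B(n),\qquad \|(x_m^\delta-x_n^\delta)-(x_m-x_n)\|\le e(m).
\end{equation}

\begin{definition}[Source Sets]
For $0<\nu\le1$ let
\[
 X_\nu=\{x:\|(A^*A)^{-\nu}x\|\le1\},\qquad X_\nu^*=\{x\in X_\nu:\|A^*Ax\|\ge\lambda_1^2/2\},
\]
and put $a_\nu=\delta^{2/(2\nu+1+s)}$ and $n_\nu=\min\{n:\alpha_n^\nu\le\rho(n)\}$.
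\end{definition}

Then $\alpha_{n_\nu}\asymp a_\nu$ and $\rho(n_\nu)\asymp a_\nu^\nu$. Moreover
\begin{equation}\label{eq:anu}
 a_\nu^{2+2\nu}=\delta^2a_\nu^{1-s},
\end{equation}
and this quantity increases with $\nu$. We will use the classical minimax bound (see \cite{Cav}): with the infimum taken over all estimators,
\begin{equation}\label{eq:minimax}
 \inf_{\hat x}\sup_{x\in X_\nu}\E\|\hat x-x\|^2\asymp a_\nu^{2\nu}.
\end{equation}

The difference of two neighboring solutions is given by
\begin{gather}
 \alpha_n(x_{n+1}^\delta-x_n^\delta)=f_n(A^*A)A^*y^\delta,\label{eq:fn}\\
 f_n(t)=\frac{\alpha_n(\alpha_n-\alpha_{n+1})}{(t+\alpha_n)(t+\alpha_{n+1})}\asymp\frac{\alpha_n^2}{(t+\alpha_n)^2}.\notag
\end{gather}
In the absence of noise its squared norm is
\[
 S_n=\alpha_n^2\|x_{n+1}-x_n\|^2=\sum_jf_n(\lambda_j)^2\lambda_j^2\ip{x}{u_j}^2 .
\]
The next lemma takes the place of a self-similarity assumption.

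\begin{lemma}\label{lem:bias}
For $x\in X_\nu$ and all $n$,
\[
 B(n)\le\alpha_n^\nu,\qquad S_n\lesssim\alpha_n^{2+2\nu},\qquad B(n)^2\lesssim S_n^{\nu/(1+\nu)} .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_n$. The first two bounds follow from $\alpha t^\nu\le\alpha^\nu(t+\alpha)$ and $\alpha^2t^{1+\nu}\le\alpha^{1+\nu}(t+\alpha)^2$.

For the third we may assume $x\neq0$. Put $t=S_n^{1/(2+2\nu)}$. If $t\ge\alpha$, the first bound suffices. If $t<\alpha$, then for $\lambda_j>t$
\[
 \frac{\alpha^2}{(\lambda_j+\alpha)^2}=\frac{\alpha^4\lambda_j^2}{(\lambda_j+\alpha)^4}\Bigl(\frac1\alpha+\frac1{\lambda_j}\Bigr)^2\lesssim\frac{f_n(\lambda_j)^2\lambda_j^2}{t^2}.
\]
The eigenvalues $\lambda_j\le t$ contribute at most $t^{2\nu}$ to $B(n)^2$. Hence $B(n)^2\lesssim t^{2\nu}+S_n/t^2=2t^{2\nu}$.
\end{proof}

\begin{remark}
Bauer's optimal parameter $n_{opt}$ is the last index with $B(n)>\rho(n)$. By Lemma~\ref{lem:bias}, $n_{opt}<n_\mu$ for every $x\in X_\mu$ for which it exists. Lower bounds on the number of steps computed beyond $n_\mu$ therefore also apply to the look-ahead beyond $n_{opt}$.
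\end{remark}

We also need the usual control of stopping too late.

\begin{lemma}\label{lem:late}
Let $x\in X_\nu$ and $\tau\ge1$. Call $m>n_\nu$ \emph{bad} if $\|x_n^\delta-x_m^\delta\|\ge4\tau\rho(m)$ for some $n$ with $n_\nu\le n<m$. Let $M$ be the largest bad index, or $M=n_\nu$ if there is none. Then $M<\infty$ almost surely and $\E\,e(M)^2\lesssim a_\nu^{2\nu}$. Furthermore $\PP\{M>n_\nu\}\to0$ as $\delta\to0$, uniformly on $X_\nu$.
\end{lemma}

\begin{proof}
For $n_\nu\le n<m$ we have $B(n)\le\rho(m)$. By \eqref{eq:diff}, a bad index thus satisfies $e(m)\ge3\rho(m)$. As a function of $(\zeta_j)$, $e(m)$ is Lipschitz with constant $\delta/(2\sqrt{\alpha_m})$, and $\E\,e(m)\le\rho(m)$. Gaussian concentration yields
\[
 \PP\{m\text{ bad}\}\le\exp(-8\alpha_m\rho(m)^2/\delta^2)\le\exp(-c\alpha_m^{-s}).
\]
Summing over $m>n_\nu$ proves the first and the last assertion. Since $\E\,e(m)^4\le3\rho(m)^4$, the Cauchy--Schwarz inequality gives
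\[
 \E\,e(M)^2\le\rho(n_\nu)^2+\sqrt3\sum_{m>n_\nu}\rho(m)^2\exp(-c\alpha_m^{-s}/2)\lesssim\rho(n_\nu)^2+\delta^2\lesssim a_\nu^{2\nu}.\qedhere
\]
\end{proof}

\section{Balancing and Path Rules}\label{sec:rules}

\begin{definition}[Fast Balancing Principle \cite{Bau}]
For $k\ge1$ and $\tau\ge1$ let
\[
 b_k(n)=\max_{n<m\le n+k}\frac{\|x_n^\delta-x_m^\delta\|}{4\rho(m)},\qquad n_*=\min\{n:b_k(n)<\tau\}.
\]
The last level computed is $T=n_*+k$, and the output is $x_{n_*}^\delta$.
\end{definition}

The vector $x_0^\delta$ alone determines the data. A lower bound is therefore meaningful only after one specifies how the computed solutions may be used.

\begin{definition}[Path Rule]\label{def:path}
Fix $p\ge1$. For $N\ge0$ let
\[
 Q_N(t)=\prod_{m=0}^N(t+\alpha_m)^p,\qquad \R_N=\{P/Q_N:\ P\text{ a real polynomial},\ \deg P\le p(N+1)\}.
\]
The \emph{record} up to level $N$ is the linear functional
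\[
 O_N(r)=\ip{r(A^*A)A^*y^\delta}{A^*y^\delta},\qquad r\in\R_N .
\]
A \emph{path rule of order $p$} consists of a random index $T$ and an estimator $\hat x$ with the following properties.
\begin{enumerate}
\item For every $N$, the event $\{T\le N\}$ is a measurable function of $O_N$ and of an independent random seed.
\item $\hat x=g(A^*A)A^*y^\delta$ for some $g\in\R_T$, which may depend on the data in any measurable way.
\end{enumerate}
The rule may depend on $A$ and $\delta$.
\end{definition}

\begin{remark}
For $p=2$ the record contains $\|A^*y^\delta\|^2$ and all the numbers $\ip{x_n^\delta}{x_m^\delta}$, $\ip{Ax_n^\delta}{Ax_m^\delta}$ and $\ip{x_n^\delta}{A^*y^\delta}$ with $n,m\le N$. Thus fast balancing, Lepskij's principle, quasi-optimality and predictive risk estimation on the grid are path rules. The weighted discrepancy rules of \cite{LM,JM} are path rules of order at most $4$. The levels may be visited in any order, with $T$ the largest one used. The output may also be an extrapolated solution as in \cite{HPR}. The plain residual is not part of the record, because it is infinite under white noise.
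\end{remark}

The rule that will attain our lower bound is the following.

\begin{definition}[Centered Balancing]\label{def:cb}
Let $H>0$ and $\tau\ge1$. Put $\eta_n=\delta^2\alpha_n^{1-s/2}$ and
\[
 V_n=\alpha_n^2\bigl(\|x_{n+1}^\delta-x_n^\delta\|^2-\E\|(A_{n+1}^{-1}-A_n^{-1})\xi\|^2\bigr).
\]
Compute solutions up to the level
\[
 T=1+\min\{n:\eta_n\le H\text{ and }V_n\le H\}.
\]
Then return $\hat x=x_{\hat n}^\delta$, where
\[
 \hat n=\min\{n\le T:\|x_n^\delta-x_m^\delta\|<4\tau\rho(m)\text{ whenever }n<m\le T\}.
\]
\end{definition}

This is a path rule of order $2$ with one solve per level. Its statistic is close to that of \cite{JM}, and centering is done as for the residuals in \cite{BHR,Sta}. Unlike the threshold of fast balancing, $H$ is the same at all levels.

Both the lower and the upper bound are expressed through
\[
 H_\mu(\beta)=\beta^{2+2\mu}+\delta^2\beta^{1-s/2}.
\]

\section{Lower Bound}\label{sec:low}

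Put $\theta=q^{1/p}$ and, for $i\ge0$,
\[
 d_i=\kappa\theta^i,\qquad W_i=\{j:\theta^{1/2}d_i\le\lambda_j\le d_i\}.
\]
These windows are disjoint. By Assumption~\ref{ass}, $|W_i|\ge c\,d_i^{-s}$ for all $i$ and all small $\kappa$, with $c>0$ independent of $\kappa$. We fix $\kappa<\min\{q_0,\lambda_1\}$ so small that in addition
\begin{equation}\label{eq:kappa}
 \sum_{i\ge0}\frac{80}{|W_i|}\le\frac1{32}.
\end{equation}
Given $N$, let $D=p(N+1)$. Then $d_D\asymp\alpha_N$.

The first step shows that the functions in $\R_N$ can be extrapolated from the windows to all smaller arguments, with weights bounded independently of $N$.

\begin{lemma}\label{lem:interp}
There is a constant $K=K(q,p)$ with the following property. Let $J_i\subset W_i$ be nonempty for $0\le i\le D$, let $J=\bigcup_iJ_i$, and let $0\le t<\theta^{1/2}d_D$. Then there are weights $(\gamma_j)_{j\in J}$ with $|\gamma_j|\le K/|J_i|$ for $j\in J_i$ and
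\[
 r(t)=\sum_{j\in J}\gamma_jr(\lambda_j)\qquad\text{for all }r\in\R_N .
\]
\end{lemma}

\begin{proof}
Choose one index from each $J_i$, and call the corresponding eigenvalues $t_0>\dots>t_D$. Lagrange interpolation of the numerator of $r$ gives $r(t)=\sum_iL_ir(t_i)$ with
\[
 L_i=\frac{Q_N(t_i)}{Q_N(t)}\prod_{l\ne i}\frac{t-t_l}{t_i-t_l}.
\]
Write $Q_N(t)=\prod_{l=1}^D(t+\omega_l)$ with $\omega_l=\alpha_{\lfloor(l-1)/p\rfloor}\ge d_{l-1}$. As $0\le t<t_D$,
\[
 |L_i|\le\prod_{l=1}^D\Bigl(1+\frac{t_i}{\omega_l}\Bigr)\prod_{l\ne i}\frac{t_l}{|t_l-t_i|}.
\]
For $1\le l\le i$ we have $1+t_i/\omega_l\le1+\theta^{i-l+1}$. For $0\le l<i$ we have $t_l/(t_l-t_i)\le(1-\theta^{i-l-1/2})^{-1}$. For $l>i$ we combine the two factors and use $\omega_l\ge t_l$:
\[
 \Bigl(1+\frac{t_i}{\omega_l}\Bigr)\frac{t_l}{t_i-t_l}\le\frac{t_i+t_l}{t_i-t_l}\le\frac{1+\theta^{l-i-1/2}}{1-\theta^{l-i-1/2}}.
\]
Therefore
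\[
 |L_i|\le K:=\prod_{m\ge1}\Bigl(\frac{1+\theta^{m-1/2}}{1-\theta^{m-1/2}}\Bigr)^2<\infty .
\]
Now average the interpolation formula over all choices in $J_0\times\dots\times J_D$. A given $j\in J_i$ occurs in a fraction $1/|J_i|$ of them.
\end{proof}

\begin{theorem}\label{thm:low}
Let $0<\nu<\mu\le1$ and $p\ge1$. There are $c,\beta_0>0$ such that the following holds whenever $a_\nu\le\alpha_N\le\beta_0$. If a path rule of order $p$ satisfies $\PP_x\{T\le N\}\ge1/2$ for all $x\in X_\mu^*$, then
\[
 \sup_{x\in X_\nu^*}\E\|\hat x-x\|^2\ge c\,H_\mu(\alpha_N)^{\nu/(1+\nu)} .
\]
\end{theorem}

\begin{proof}
Write $\beta=\alpha_N$ and $H=H_\mu(\beta)$. We will choose first a small $\varepsilon\in(0,1)$ and then $\beta_0$. Implied constants do not depend on $\varepsilon$. With
\[
 w_j=\ip{A^*y^\delta}{u_j}=\lambda_j\ip{x}{u_j}+\delta\sigma_j\zeta_j,\qquad z_j=w_j^2,
\]
the record is $O_N(r)=\sum_jr(\lambda_j)z_j$.

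\medskip\noindent\emph{Step 1: The hidden frequency.}
Let $\lambda=\lambda_{j_0}$ be the smallest eigenvalue with $\lambda^{1+\nu}\ge4\varepsilon\sqrt H$. From $\beta\ge a_\nu$ we get $\delta^2\le\beta^{2\nu+1+s}$, and so
\[
 H\le\beta^{2+2\nu}\bigl(\beta^{2(\mu-\nu)}+\beta^{s/2}\bigr).
\]
Since $\lambda_{j+1}/\lambda_j\to1$, we have $\lambda^{1+\nu}\le8\varepsilon\sqrt H$ for small $\beta_0$. Consequently $\lambda\lesssim\beta^{1+\vartheta}$ for some $\vartheta=\vartheta(\nu,\mu,s)>0$. We may thus assume $\lambda<\min\{\theta^{1/2}d_D,\beta\}$. Put $h=\varepsilon\sqrt H/\lambda$. Then
\begin{equation}\label{eq:h}
 \lambda^\nu/8\le h\le\lambda^\nu/4,\qquad h^2\ge\tfrac1{64}(16\varepsilon^2H)^{\nu/(1+\nu)} .
\end{equation}

In Step 2 we construct a possibly random solution $x=(\lambda_1/2)u_1+\tilde x$, independent of the noise and the seed. Here $\tilde x$ is supported on $W_0\cup\dots\cup W_D$ and $\|(A^*A)^{-\mu}\tilde x\|\le1/4$. Then $x\in X_\mu^*$, and by \eqref{eq:h}
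\[
 x'=x+hu_{j_0}\in X_\nu^* .
\]
We run the rule for $x$ and $x'$ with the same noise and the same seed, and mark the quantities belonging to $x'$ by a prime.

We have $w_j'=w_j$ for $j\ne j_0$, while $w_{j_0}'=\lambda h+\delta\sqrt\lambda\,\zeta_{j_0}$. The event $E_0=\{\delta\sqrt\lambda\,|\zeta_{j_0}|\le\lambda h/2\}$ satisfies
\[
 \PP(E_0^c)\le\frac{4\delta^2\lambda}{\varepsilon^2H}\le\frac{4\beta^{s/2}}{\varepsilon^2}\le\frac1{32}
\]
for small $\beta_0$. On $E_0$,
\begin{equation}\label{eq:Delta}
 |w_{j_0}'|\le\tfrac32\lambda h,\qquad 0\le\Delta:=z_{j_0}'-z_{j_0}\le2\varepsilon^2H .
\end{equation}
Take any sets $J_i$ as in Lemma~\ref{lem:interp}, with weights $\gamma_j$ for $t=\lambda$. Then for every $r\in\R_N$
\begin{equation}\label{eq:shift}
 O_N'(r)=O_N(r)+\Delta\,r(\lambda)=\sum_{j\notin J}r(\lambda_j)z_j+\sum_{j\in J}r(\lambda_j)(z_j+\Delta\gamma_j).
\end{equation}
So the hidden frequency acts on the whole record as a translation of $(z_j)_{j\in J}$.

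\medskip\noindent\emph{Step 2: Masking the translation.}
We construct $\tilde x$, sets $J_i\subset W_i$, a $\sigma$-field $\F$ and an event $E_1\in\F$ with $\PP(E_1^c)\le1/32$. The seed, the sets $J_i$, the variable $\zeta_{j_0}$ and the $z_j$ with $j\notin J$ will be $\F$-measurable. On $E=E_0\cap E_1$ the sets $J_i$ will be nonempty and the following will hold:
\begin{enumerate}
\item[(a)] given $\F$, the laws of $(z_j)_{j\in J}$ and $(z_j+\Delta\gamma_j)_{j\in J}$ have total variation distance $\lesssim\varepsilon^2$;
\item[(b)] $\sum_{j\in J}\gamma_j^2/z_j\lesssim1/H$;
\item[(c)] $\|\tilde x\|\le h$.
\end{enumerate}
We repeatedly use that $\sum_{i=0}^Dd_i^{-b}\asymp\beta^{-b}$ for fixed $b>0$.

\smallskip\noindent\emph{Case 1: $\beta^{2+2\mu}\ge\delta^2\beta^{1-s/2}$.}
Here a smooth signal provides the mask. Let each $J_i$ consist of one fixed index $j(i)\in W_i$, and put $t_i=\lambda_{j(i)}$. Define
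\[
 \tilde x=a\sum_{i=0}^DU_iu_{j(i)},\qquad a=c_1\beta^\mu,
\]
with $U_i$ independent and uniform on $[2,3]$. We fix $c_1>0$ so small that $9a^2\sum_it_i^{-2\mu}\le1/16$. Let $\F$ be generated by the noise and the seed, and let $E_1=\{\delta|\zeta_{j(i)}|\le a\sqrt{t_i}\text{ for all }i\}$. Then
\[
 \PP(E_1^c)\le\sum_i\frac{\delta^2}{a^2t_i}\lesssim\delta^2\beta^{-1-2\mu}\le\beta^{s/2},
\]
so $\PP(E_1^c)\le1/32$ for small $\beta_0$.

On $E_1$ and given $\F$, the $w_{j(i)}$ are independent, and $w_{j(i)}$ is uniform on an interval of length $at_i$ contained in $[at_i,\infty)$. Hence $z_{j(i)}\ge a^2t_i^2$. The density of $z_{j(i)}$ decreases on its supporting interval and is at most $1/(2a^2t_i^2)$. Translating such a density by $b$ moves it by at most $|b|/(2a^2t_i^2)$ in total variation. Now (a) and (b) follow from \eqref{eq:Delta}, from $|\gamma_j|\le K$, and from
\[
 \sum_i\frac1{a^2t_i^2}\lesssim\beta^{-2-2\mu}\le\frac2H .
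\]
Finally, $\|\tilde x\|\le3a\sqrt{D+1}\lesssim\beta^\mu\sqrt{\log(1/\beta)}$, whereas $h\ge\varepsilon\beta^{1+\mu}/\lambda\gtrsim\varepsilon\beta^{\mu-\vartheta}$. This gives (c) for small $\beta_0$.

\smallskip\noindent\emph{Case 2: $\beta^{2+2\mu}<\delta^2\beta^{1-s/2}$.}
Here the noise provides the mask. Take $\tilde x=0$, so that (c) holds and $z_j=\delta^2\lambda_j\zeta_j^2$ on the windows. The density $\chi$ of $\zeta_j^2$ is singular at zero, so we split off a smooth part, in the manner of \cite{Num}. Let
\[
 \varphi(u)=2\sin^2(\pi(u-1))\,\mathbf 1_{[1,2]}(u).
\]
This is a probability density. It satisfies $\varphi/20\le\chi$ because $\chi(2)>1/10$, and $\|(\sqrt\varphi)'\|_{L^2}=\pi$.

Given the noise, mark the indices $j\in W_0\cup\dots\cup W_D$ independently, each with probability $\varphi(\zeta_j^2)/(20\chi(\zeta_j^2))$. Let $J_i$ be the set of marked indices in $W_i$. Let $\F$ be generated by the seed, the marks and the unmarked $\zeta_j$. Given $\F$, the variables $\zeta_j^2$, $j\in J$, are independent with density $\varphi$.

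The number $|J_i|$ is binomial with parameters $|W_i|$ and $1/20$. By Chebyshev's inequality and \eqref{eq:kappa}, the event $E_1=\{|J_i|\ge|W_i|/40\text{ for all }i\le D\}$ has $\PP(E_1^c)\le1/32$.

We have $\|\sqrt\varphi-\sqrt{\varphi(\cdot-b)}\|_{L^2}\le\pi|b|$. Total variation is bounded by the Hellinger distance, whose square is subadditive over products. On $E$, the square of the distance in (a) is therefore at most
\[
 \pi^2\sum_{j\in J}\Bigl(\frac{\Delta\gamma_j}{\delta^2\lambda_j}\Bigr)^2
 \lesssim\frac{\varepsilon^4H^2}{\delta^4}\sum_i\frac1{|J_i|\,d_i^2}
 \lesssim\frac{\varepsilon^4H^2}{\delta^4}\beta^{s-2}\le4\varepsilon^4 .
\]
Since $z_j\ge\delta^2\lambda_j$ for $j\in J$, we also get (b):
\[
 \sum_{j\in J}\frac{\gamma_j^2}{z_j}\lesssim\delta^{-2}\sum_i\frac1{|J_i|\,d_i}\lesssim\delta^{-2}\beta^{s-1}\le\frac{2\beta^{s/2}}H .
\]

\medskip\noindent\emph{Step 3: The rule stops too early.}
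Choose $\varepsilon$ so small that the distance in (a) is at most $1/16$. By \eqref{eq:shift}, given $\F$, the records $O_N$ and $O_N'$ are the same function of the two vectors in (a). As $E\in\F$ and $\PP(E^c)\le1/16$, we obtain
\[
 \PP(\{T'\le N\}\cap E)\ge\PP(\{T\le N\}\cap E)-\tfrac1{16}\ge\tfrac38 .
\]

\medskip\noindent\emph{Step 4: No available output is close to $x'$.}
On $\{T'\le N\}\cap E$ the output has coefficients $\ip{\hat x'}{u_j}=g(\lambda_j)w_j'$ with $g\in\R_N$. If $|g(\lambda)|\le1/(3\lambda)$, then \eqref{eq:Delta} shows that the coefficient $j_0$ has error at least $h/2$. Otherwise Lemma~\ref{lem:interp}, the Cauchy--Schwarz inequality and (b) give
\[
 \frac1{9\lambda^2}<g(\lambda)^2\le\sum_{j\in J}\frac{\gamma_j^2}{z_j}\;\sum_{j\in J}g(\lambda_j)^2z_j\lesssim\frac1H\sum_{j\in J}\ip{\hat x'}{u_j}^2 .
\]
Since $H/\lambda^2=h^2/\varepsilon^2$, the last sum is at least $4h^2$ if $\varepsilon$ is small enough. The projection of $x'$ onto the span of the $u_j$, $j\in J$, is $\tilde x$. By (c) the error is then at least $h$.

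In both cases $\|\hat x'-x'\|\ge h/2$. Hence $\E\|\hat x'-x'\|^2\ge3h^2/32$, where the expectation includes the randomness of $x'\in X_\nu^*$. The assertion follows from \eqref{eq:h}.
\end{proof}

\section{Upper Bound}\label{sec:up}

\begin{theorem}\label{thm:up}
Let $\nu,\mu\in(0,1]$. Centered balancing with $H>0$ and $\tau\ge1$ satisfies
\begin{align}
 \sup_{x\in X_\nu}\E\|\hat x-x\|^2&\lesssim a_\nu^{2\nu}+H^{\nu/(1+\nu)},\label{eq:risk}\\
 \sup_{x\in X_\mu}\PP\{T>n+1\}&\lesssim\bigl(H_\mu(\alpha_n)/H\bigr)^2\qquad\text{for all }n\ge0.\label{eq:depth}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:fn} we have $V_n=S_n+2G_n+Z_n$, where
\[
 G_n=\delta\sum_jf_n(\lambda_j)^2\lambda_j^{3/2}\ip{x}{u_j}\zeta_j,\qquad
 Z_n=\delta^2\sum_jf_n(\lambda_j)^2\lambda_j(\zeta_j^2-1).
\]
The variable $G_n$ is centered Gaussian with variance at most $\delta^2S_n\sup_{t\ge0}tf_n(t)^2\lesssim\delta^2\alpha_nS_n\lesssim\eta_nS_n$. By \eqref{eq:sums},
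\[
 \E Z_n^2\lesssim\delta^4\alpha_n^4\sum_j\frac{\lambda_j^2}{(\lambda_j+\alpha_n)^4}\lesssim\eta_n^2 .
\]
Put $Y_n=2G_n^2/S_n+|Z_n|$, omitting the first term if $S_n=0$. Since $2|G_n|\le S_n/2+2G_n^2/S_n$,
\begin{equation}\label{eq:Y}
 |V_n-S_n|\le S_n/2+Y_n,\qquad \E Y_n^2\lesssim\eta_n^2 .
\end{equation}

Let $x\in X_\mu$, and suppose that $H_\mu(\alpha_n)\le cH$ for a small constant $c$. Then $\eta_n\le H$, and Lemma~\ref{lem:bias} gives $S_n\le H/3$. So $T>n+1$ implies $Y_n>H/2$, and \eqref{eq:depth} follows from Markov's inequality. If $H_\mu(\alpha_n)>cH$, then \eqref{eq:depth} is trivial. In particular, $T$ is finite almost surely.

Now let $x\in X_\nu$. The stopping condition and \eqref{eq:Y} give
\[
 S_{T-1}\le2H+2\sum_{n:\,\eta_n\le H}Y_n .
\]
The $\eta_n$ form a geometric sequence, so $\E S_{T-1}\lesssim H$. By Lemma~\ref{lem:bias} and Jensen's inequality,
\begin{equation}\label{eq:BT}
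 \E B(T)^2\le\E B(T-1)^2\lesssim H^{\nu/(1+\nu)} .
\end{equation}
Let $M$ be as in Lemma~\ref{lem:late}. No index above $M$ is bad, so $\hat n\le M$. Put $m=\min\{T,n_\nu\}$. If $\hat n\le m$, then by the definition of $\hat n$
\[
 \|\hat x-x\|\le4\tau\rho(m)+B(m)+e(m).
\]
If $\hat n>m$, then $n_\nu<\hat n\le M$, and $\|\hat x-x\|\le B(n_\nu)+e(M)$. In either case
\[
 \|\hat x-x\|\le4\tau\rho(n_\nu)+B(n_\nu)+B(T)+e(M).
\]
Lemmas~\ref{lem:bias} and~\ref{lem:late} together with \eqref{eq:BT} prove \eqref{eq:risk}.
\end{proof}

The two theorems match.

\begin{corollary}[Trade-Off]\label{cor:trade}
Let $0<\nu<\mu\le1$, $p\ge2$, $N\ge1$ and $\alpha_N\le\beta_0$. Then
\[
 \inf\ \sup_{x\in X_\nu}\E\|\hat x-x\|^2\asymp a_\nu^{2\nu}+H_\mu(\alpha_N)^{\nu/(1+\nu)},
\]
where the infimum is over all path rules of order $p$ with $\PP_x\{T\le N\}\ge1/2$ for every $x\in X_\mu$.
\end{corollary}

\begin{proof}
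For the upper bound, apply Theorem~\ref{thm:up} with $H=C\,H_\mu(\alpha_{N-1})$ and a large constant $C$. If $\alpha_N\ge a_\nu$, the lower bound follows from Theorem~\ref{thm:low} and \eqref{eq:minimax}. If $\alpha_N<a_\nu$, then $H_\mu(\alpha_N)\le2a_\nu^{2+2\nu}$ by \eqref{eq:anu}, and \eqref{eq:minimax} alone suffices.
\end{proof}

\begin{corollary}[Minimal Depth]\label{cor:depth}
Let $0<\nu_0<1$. For $\nu_0\le\mu\le1$ put
\[
 \beta_\mu=a_{\nu_0}^{\gamma(\mu)},\qquad\gamma(\mu)=\max\Bigl\{\frac{1+\nu_0}{1+\mu},\ \frac{2-2s}{2-s}\Bigr\}.
\]
\begin{enumerate}
\item Centered balancing with $H=a_{\nu_0}^{2+2\nu_0}$ satisfies, for every $\mu\in[\nu_0,1]$,
\[
 \sup_{x\in X_\mu}\E\|\hat x-x\|^2\lesssim a_\mu^{2\mu},\qquad\sup_{x\in X_\mu}\E\,\alpha_T^{-1}\lesssim\beta_\mu^{-1}.
\]
\item Let $\mu\in(\nu_0,1]$, $p\ge1$ and $C>0$. There is a constant $C'$ such that, for small $\delta$, every path rule of order $p$ with $\sup_{x\in X_{\nu_0}}\E\|\hat x-x\|^2\le Ca_{\nu_0}^{2\nu_0}$ satisfies
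\[
 \PP_x\{\alpha_T<C'\beta_\mu\}>1/2\qquad\text{for some }x\in X_\mu^* .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $H=a_{\nu_0}^{2+2\nu_0}$. By \eqref{eq:anu}, $\beta_\mu$ is the largest $\beta$ for which both terms of $H_\mu(\beta)$ are at most $H$. Thus $H\le H_\mu(\beta_\mu)\le2H$.

The error bound in the first part follows from \eqref{eq:risk}, since $H\le a_\mu^{2+2\mu}$. Let $n$ be the first index with $\alpha_n\le\beta_\mu$. By \eqref{eq:depth}, $\PP\{T>n+l+1\}\lesssim q^{(2-s)l}$ for $l\ge0$. As $2-s>1$, this gives $\E\,\alpha_T^{-1}\lesssim\alpha_n^{-1}\asymp\beta_\mu^{-1}$.

For the second part let $C'\ge1$, and let $N$ be the last index with $\alpha_N\ge C'\beta_\mu$. For small $\delta$ we have $a_{\nu_0}\le\alpha_N\le\beta_0$ and $H_\mu(\alpha_N)\ge(C')^{1-s/2}H$. If $\PP_x\{T\le N\}\ge1/2$ on all of $X_\mu^*$, then Theorem~\ref{thm:low} contradicts the assumed error bound once $C'$ is large.
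\end{proof}

\begin{remark}
Let $\mu>\nu_0$. Then $\beta_\mu^{1+\mu}\le a_{\nu_0}^{1+\nu_0}$, so by \eqref{eq:anu} the ratio $\beta_\mu/a_\mu$ is at most a positive power of $\delta$. A path rule that is minimax on $X_{\nu_0}$ must therefore, for some $x\in X_\mu^*$, compute at least a constant times $\log(1/\delta)$ levels beyond $n_{opt}$ with probability above $1/2$.

On the other hand $\gamma(\mu)<1$, so it need not reach $a_{\nu_0}$. A method that selects among $x_0^\delta,\dots,x_N^\delta$ with a fixed $N$ does need $\alpha_N\lesssim a_{\nu_0}$. Indeed, take $x=\lambda_j^{\nu_0}u_j$ with $\lambda_j\asymp\alpha_N$. On the event $\zeta_j\le0$, all these solutions have error $\gtrsim\alpha_N^{\nu_0}$.
\end{remark}

\section{Bounded Look-Ahead}\label{sec:fast}

We can now say what frequency gaps cost the original method. Recall that $n_1$ and $a_1=\delta^{2/(3+s)}$ belong to the smoothest class $X_1$.

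\begin{theorem}\label{thm:fast}
Fix $0<\nu<1$, $k\ge1$ and $\tau\ge1$.
\begin{enumerate}
\item Fast balancing satisfies $\sup_{x\in X_1}\PP\{T>n_1+k\}\to0$ as $\delta\to0$, and
\[
 \sup_{x\in X_\nu^*}\E\|x_{n_*}^\delta-x\|^2\asymp\delta^{8\nu/((1+\nu)(3+s))}.
\]
\item Every path rule of fixed order with $\PP_x\{T\le n_1+k\}\ge1/2$ for all $x\in X_1^*$ satisfies
\[
 \sup_{x\in X_\nu^*}\E\|\hat x-x\|^2\gtrsim\delta^{8\nu/((1+\nu)(3+s))}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The rate in question equals $a_1^{4\nu/(1+\nu)}$. The second part is Theorem~\ref{thm:low} with $\mu=1$ and $N=n_1+k$. Indeed $\alpha_N\asymp a_1$, so $a_\nu\le\alpha_N\le\beta_0$ for small $\delta$, and $H_1(\alpha_N)\gtrsim a_1^4$.

In Lemma~\ref{lem:late} we always have $b_k(M)<\tau$, and hence $n_*\le M$. Applied to $X_1$, this proves the assertion on $T$. The lower bound for fast balancing then follows from the second part.

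For the upper bound let $x\in X_\nu^*$. By Lemma~\ref{lem:late} and \eqref{eq:anu},
\[
 \E\,e(n_*)^2\lesssim a_\nu^{2\nu}\le a_1^{4\nu/(1+\nu)} .
\]
It remains to bound $B(n_*)$. Let $\Omega_0=\{\|A^*\xi\|\le\lambda_1^2/4\}$. Since $\E\|A^*\xi\|^2=\delta^2\sum_j\lambda_j$, we have $\PP(\Omega_0^c)\lesssim\delta^2=a_1^{3+s}$. As $B(n_*)\le\|x\|\le1$, the contribution of $\Omega_0^c$ is of smaller order than the claimed rate.

On $\Omega_0$ we have $\|A^*y^\delta\|\ge\lambda_1^2/4$. Moreover $f_n(t)\gtrsim\alpha_n^2$ on $[0,1]$. By \eqref{eq:fn} and the stopping condition,
\[
 \alpha_{n_*}\lesssim\|x_{n_*+1}^\delta-x_{n_*}^\delta\|<4\tau\rho(n_*+1)\lesssim\delta\,\alpha_{n_*}^{-(1+s)/2}.
\]
Thus on $\Omega_0$ we have $n_*\ge n'$ for a deterministic index $n'$ with $\alpha_{n'}\asymp a_1$. By \eqref{eq:diff} and the monotonicity properties stated before it,
\[
 S_{n_*}^{1/2}\le\alpha_{n_*}\bigl(4\tau\rho(n_*+1)+e(n_*+1)\bigr)\le\alpha_{n'}\bigl(4\tau\rho(n'+1)+e(n'+1)\bigr).
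\]
Hence $\E[S_{n_*}\mathbf 1_{\Omega_0}]\lesssim\delta^2a_1^{1-s}=a_1^4$. Lemma~\ref{lem:bias} and Jensen's inequality give $\E[B(n_*)^2\mathbf 1_{\Omega_0}]\lesssim a_1^{4\nu/(1+\nu)}$.
\end{proof}

\begin{remark}
The same proof gives the upper bound for each fixed $x\in X_\nu\setminus\{0\}$, with a constant that depends on $\|A^*Ax\|$. The inequality $\|x_{n+1}^\delta-x_n^\delta\|\gtrsim\alpha_n$ is the saturation effect of Tikhonov regularization, familiar from the analysis of quasi-optimality \cite{KN}. Here it helps, because it keeps the rule from stopping before the order $a_1$ is reached.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{ass}, the vulnerability of fast balancing to frequency gaps is shared by every path rule with a bounded look-ahead, and on $X_\nu^*$ fast balancing loses no more than it must. Full adaptation needs a longer computation, whose depth is given by Corollary~\ref{cor:depth}.

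As an example take $\sigma_j\sim1/j$, so that $s=1/2$, and let $\nu_0=1/4$. The table shows the order of the smallest parameter used in the worst case over $X_1^*$, with high probability, and the worst-case squared error on $X_{1/4}^*$.
\begin{center}
\begin{tabular}{lcc}
 & parameter on $X_1^*$ & error on $X_{1/4}^*$\\ \hline
fast balancing, fixed $k$ & $\delta^{4/7}$ & $\delta^{16/35}$\\
centered balancing & $\delta^{2/3}$ & $\delta^{1/2}$\\
Lepskij with fixed bound $N$ & $\delta$ & $\delta^{1/2}$
\end{tabular}
\end{center}
In each of the first two rows, no path rule can improve the order of one entry without worsening the other.

We have measured cost by the smallest parameter used, which governs the conditioning of the linear systems, and we have not counted arithmetic operations. The lower bound does not cover rules that use individual singular vectors, the residual of a finite discretization \cite{BHR}, fractional powers of $AA^*$ \cite{Sta}, an unbounded number of solves per level, or adaptively chosen parameters off the grid. It also needs eigenvalues in each of the windows $W_i$, so exponentially ill-posed problems remain open.

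\begin{thebibliography}{BHR18b}

\bibitem[Bau10a]{Bau} F.~Bauer, \emph{Parameter choice by fast balancing}, arXiv:1008.0620 (2010).

\bibitem[Bau10b]{Bau2} F.~Bauer, \emph{Applying Lepskij-balancing in practice}, arXiv:1008.0657 (2010).

\bibitem[BHR18a]{BHR} G.~Blanchard, M.~Hoffmann and M.~Rei{\ss}, \emph{Early stopping for statistical inverse problems via truncated SVD estimation}, Electron. J. Stat. \textbf{12} (2018), arXiv:1710.07278.

\bibitem[BHR18b]{BHR2} G.~Blanchard, M.~Hoffmann and M.~Rei{\ss}, \emph{Optimal adaptation for early stopping in statistical inverse problems}, SIAM/ASA J. Uncertain. Quantif. \textbf{6} (2018), arXiv:1606.07702.

\bibitem[Cav08]{Cav} L.~Cavalier, \emph{Nonparametric statistical inverse problems}, Inverse Problems \textbf{24} (2008), 034004.

\bibitem[HPR07]{HPR} U.~H\"amarik, R.~Palm and T.~Raus, \emph{Use of extrapolation in regularization methods}, J. Inverse Ill-Posed Probl. \textbf{15} (2007).

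\bibitem[HR09]{HR} U.~H\"amarik and T.~Raus, \emph{About the balancing principle for choice of the regularization parameter}, Numer. Funct. Anal. Optim. \textbf{30} (2009).

\bibitem[JM13]{JM} Q.~Jin and P.~Math\'e, \emph{Oracle inequality for a statistical Raus--Gfrerer-type rule}, SIAM/ASA J. Uncertain. Quantif. \textbf{1} (2013), arXiv:1206.3101.

\bibitem[KN08]{KN} S.~Kindermann and A.~Neubauer, \emph{On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization}, Inverse Probl. Imaging \textbf{2} (2008).

\bibitem[Lep90]{Lep} O.~V.~Lepskij, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab. Appl. \textbf{35} (1990).

\bibitem[LM14]{LM} S.~Lu and P.~Math\'e, \emph{Discrepancy based model selection in statistical inverse problems}, J. Complexity \textbf{30} (2014).

\bibitem[LW24]{LW} H.~Li and F.~Werner, \emph{Adaptive minimax optimality in statistical inverse problems via SOLIT -- Sharp Optimal Lepski\u{\i}-Inspired Tuning}, Inverse Problems \textbf{40} (2024), arXiv:2304.10356.

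\bibitem[MP06]{MP} P.~Math\'e and S.~V.~Pereverzev, \emph{Regularization of some linear ill-posed problems with discretized random noisy data}, Math. Comp. \textbf{75} (2006).

\bibitem[Num78]{Num} E.~Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978).

\bibitem[Sta20]{Sta} B.~Stankewitz, \emph{Smoothed residual stopping for statistical inverse problems via truncated SVD estimation}, Electron. J. Stat. \textbf{14} (2020), arXiv:1909.13702.

\end{thebibliography}

\end{document}
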